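\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Wr}{Wr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Conjugate phase retrieval in a refinable shift-invariant space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conjugate phase retrieval asks whether the modulus of a complex function determines it up to a unimodular constant and conjugation. We answer this question locally in the space $\cS(\phi)$ generated by any continuous, compactly supported, dyadically refinable function with linearly independent shifts, such as a Daubechies scaling function. On each unit interval, a function that is not a polynomial there is determined by its modulus on any set of positive measure, even when the generator is unknown. For a real generator with support length $L$ and accuracy $r$, the whole space is locally conjugate phase retrievable exactly when $r\le2$, and this is also exactly when $\phi$ has the spanning property. If $r\ge3$ and $\phi\in C^1$, then $4L-2r-1$ generic samples of $|f|$ and $2r-5$ of $|f'|$ determine every $f$ on a unit interval, and the number $2r-5$ is optimal. For real generators other than B-splines we also find all globally retrievable functions. The main tool is that functions from refinable spaces are algebraically independent as soon as they are linearly independent modulo polynomials.
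\end{abstract}

\maketitle

{\bf Keywords} conjugate phase retrieval; refinable function; Daubechies scaling function; Hermite sampling; algebraic independence.

\section{Introduction}

This paper concerns the recovery of a function $f$, up to a unimodular constant and conjugation, from values of $|f|$ and possibly of $|f'|$. The function belongs to the complex shift-invariant space
\[
\cS(\phi):=\Big\{\sum_{k\in\Z}c_k\phi(\cdot-k):\ c_k\in\C\Big\},
\]
and the generator $\phi$ is a {\it scaling function}. By this we mean a continuous function $\phi:\R\to\C$ that vanishes outside $[0,L]$ for an integer $L\ge2$, satisfies
\begin{equation}\label{ref.eq}
\phi(x)=\sum_{k=0}^La_k\phi(2x-k),\qquad a_0a_L\ne0,\quad \sum_{k=0}^La_k=2,
\end{equation}
and has linearly independent shifts, so that $\sum_kc_k\phi(\cdot-k)=0$ only for the zero sequence. The {\it mask} $a=(a_k)$ determines $\phi$ up to a constant factor. Let $\cP$ be the space of complex polynomials and $\cP_n$ the subspace of those of degree at most $n$, with $\cP_{-1}=\{0\}$. The {\it accuracy} of $\phi$ is the largest $r$ with $\cP_{r-1}\subset\cS(\phi)$. Examples are the B-splines $B_L$, for which $r=L$, and the continuous compactly supported orthonormal scaling functions of wavelet theory \cite{D}.

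Phase retrieval by frames goes back to \cite{BCE}. Real measurement functionals cannot distinguish a complex signal from its conjugate, and this leads to conjugate phase retrieval. It has been studied for vectors \cite{EL}, for entire and bandlimited functions \cite{LLW,Mc}, for the Gaussian generator \cite{CC}, and in general conjugate invariant spaces \cite{CCS}. General real generators are treated in \cite{CWX}, with the relative magnitudes $|f(x)-f(y)|$ as additional data. For compactly supported generators, we refer to \cite{CCSW,CJS} for real signals and to \cite{S} for the linear recovery of $|f|^2$ in complex spline spaces. Causal signals with a complex generator are recovered in \cite{LS}, under a generalized Haar condition on products of its shifts.

Our starting point is the work of Chen and Wang \cite{CW}. They characterize the conjugate phase retrievable functions in $\cS(\phi)$ under the hypothesis that the space is locally conjugate phase retrievable on the intervals $I_j=(j,j+1)$. They derive this hypothesis from a spanning property, namely the linear independence on $(0,1)$ of the products $\phi(\cdot+k)\phi(\cdot+l)$, $0\le k\le l<L$. Their examples show that it holds for a particular piecewise cubic function and fails for $B_3$, and they handle B-splines by adding derivative samples. It is natural to ask what happens for the other scaling functions: {\it is the failure for B-splines typical of wavelet spaces, and which functions does it affect?} For real signals, local sign retrieval follows at once from the local linear independence of the shifts \cite{CCSW,Le}. For complex signals one must understand their quadratic relations, and we know of no earlier description of these.

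In Section \ref{cpr.sec} we show that polynomials are the only source of local ambiguity. If $f$ is not a polynomial on $I_j$, then its modulus on any subset of positive measure determines both $f|_{I_j}$ and the mask, up to the trivial ambiguities, see Theorem \ref{local.thm}. For every real scaling function other than a B-spline, we then find all globally retrievable functions, with no local hypothesis and no growth condition, see Theorem \ref{global.thm}.

In Section \ref{sampling.sec} we decide both spanning conditions of \cite{CW} for real scaling functions. The first holds exactly when $r\le2$, and its Hermite version exactly when $r\le4$, see Theorem \ref{span.thm}. Neither is needed for sampling. We show in Theorem \ref{hermite.thm} that the numbers $2L-1$ and $2L-5$ of function and derivative samples obtained in \cite{CW} for $B_L$ are the case $r=L$ of the general counts $4L-2r-1$ and $2r-5$, and that the second count cannot be lowered.

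All of this rests on Theorem \ref{alg.thm}, proved in Section \ref{alg.sec}, which determines the polynomial relations of every degree among the shifts of any finite family of scaling functions. Its form, and the use of an algebraic group in its proof, are modelled on the Kolchin--Ostrowski theorem on primitives \cite{K}. The related question of which algebraic surfaces contain self-affine sets is studied in \cite{FK}. Our results concern uniqueness for the dilation factor two; we make no claim about stability.

\section{Local and global conjugate phase retrieval in a refinable shift-invariant space}\label{cpr.sec}

Let $\T$ be the unit circle. We write $f\sim g$ on a set if $g=zf$ on that set, or $g=z\bar f$ on that set, for some $z\in\T$. For real $\phi$, a function $f\in\cS(\phi)$ is {\it locally conjugate phase retrievable} on $I_j$ if every $g\in\cS(\phi)$ with $|g|=|f|$ on $I_j$ satisfies $g\sim f$ there. It is {\it conjugate phase retrievable} if the same holds with $\R$ in place of $I_j$.

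Polynomials have a classical ambiguity. If $p,q$ are nonzero polynomials with $|p|=|q|$ on an interval, then comparing zeros in $p\bar p=q\bar q$ gives
\begin{equation}\label{flip.eq}
p=uv,\qquad q=zu\bar v\qquad\text{for some }u,v\in\cP,\ z\in\T.
\end{equation}
Our first theorem says that there is no other local ambiguity.

\begin{theorem}\label{local.thm}
Let $\phi$ and $\psi$ be scaling functions with masks $a$ and $b$. Suppose that $f\in\cS(\phi)$ and $g\in\cS(\psi)$ satisfy $|f|=|g|$ on a subset of $I_j$ of positive measure, and that $f$ is not a polynomial on $I_j$. Then for some $z\in\T$, either $b=a$ and $g=zf$ on $I_j$, or $b=\bar a$ and $g=z\bar f$ on $I_j$.
\end{theorem}

\begin{corollary}\label{local.cor}
Let $\phi$ be a scaling function of accuracy $r$.
\begin{itemize}
\item[i)] If $\phi$ is real, then all functions in $\cS(\phi)$ are locally conjugate phase retrievable on $I_j$ if and only if $r\le2$.
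\item[ii)] If the mask is not real, then every $f\in\cS(\phi)$ that is not a polynomial on $I_j$ is determined there by $|f|$ up to a unimodular constant alone.
\end{itemize}
\end{corollary}

Part ii) applies, for instance, to the complex Daubechies scaling functions \cite{LM}.

For the proofs we work in the space $C[0,1]$ of complex continuous functions, with the operators
\[
T_\epsilon u(x):=u\Big(\frac{x+\epsilon}2\Big),\qquad\epsilon=0,1.
\]
A subspace is {\it invariant} if both operators map it into itself. Let $V_\phi$ be the space of restrictions to $[0,1]$ of functions in $\cS(\phi)$. It is spanned by the entries of
\[
\Phi(x):=\big(\phi(x),\phi(x+1),\ldots,\phi(x+L-1)\big)^T,\qquad x\in[0,1].
\]
We need the following lemma, whose first two parts are essentially known: local linear independence goes back to Lemari\'e \cite{Le}, and Protasov \cite{P} classified the common invariant subspaces of the two transition matrices. A short proof of the form used here is given in Section \ref{alg.sec}.

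\begin{lemma}\label{inv.lem}
Let $\phi$ be a scaling function of accuracy $r$.
\begin{itemize}
\item[i)] $\dim V_\phi=L$ and $T_0V_\phi=T_1V_\phi=V_\phi$.
\item[ii)] $r\ge1$ and $V_\phi\cap\cP=\cP_{r-1}$. Every proper invariant subspace of $V_\phi$ lies in $\cP_{r-1}$.
\item[iii)] The space $V_\phi$ determines the mask. If $r=L$, then $\phi$ is a multiple of $B_L$.
\end{itemize}
\end{lemma}

Call a finite-dimensional space $V\subset C[0,1]$ {\it admissible} if $T_0V=T_1V=V$ and its image in $C[0,1]/\cP$ is completely reducible, that is, a sum of minimal invariant subspaces. By Lemma \ref{inv.lem}, the image of $V_\phi$ is zero or minimal, so $V_\phi$ is admissible. Finite sums of admissible spaces are admissible. The next theorem is our main tool, and its proof is also postponed to Section \ref{alg.sec}.

\begin{theorem}\label{alg.thm}
Let $V$ be admissible, and let $f_1,\ldots,f_m\in V$ be linearly independent modulo $\cP$. Then for every nonzero polynomial $F\in\C[x,y_1,\ldots,y_m]$,
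\[
F\big(x,f_1(x),\ldots,f_m(x)\big)\ne0\qquad\text{for almost every }x\in[0,1].
\]
In particular, any polynomial expression in elements of $V$ either vanishes identically or is nonzero almost everywhere.
\end{theorem}

\begin{lemma}\label{factor.lem}
Let $V$ be admissible and closed under conjugation. If $f,g\in V$ and $|f|=|g|$ on a set of positive measure, then $f\sim g$ on $[0,1]$ or both are polynomials.
\end{lemma}

\begin{proof}
Take a basis $f_1,\ldots,f_m$ of $V$ modulo $\cP$. The functions $f,\bar f,g,\bar g$ arise by substituting $y_k=f_k(x)$ in polynomials $F_1,F_2,G_1,G_2$ of the form $p(x)+c^Ty$, with $p\in\cP$ and $c\in\C^m$. By Theorem \ref{alg.thm}, $F_1F_2=G_1G_2$.

Suppose that one of $f,g$ is not a polynomial. Comparing degrees in $y$ shows that $c\ne0$ in all four factors. Such a polynomial is irreducible, because a factor free of $y$ must divide the entries of $c$. By unique factorization, $G_1$ is a constant multiple of $F_1$ or $F_2$. The constant is unimodular, since $f\ne0$ almost everywhere.
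\end{proof}

\begin{proof}[Proof of Theorem \ref{local.thm}]
We may take $j=0$. Lemma \ref{factor.lem}, applied to $V_\phi+V_{\bar\phi}+V_\psi+V_{\bar\psi}$, gives $g=zf$ or $g=z\bar f$ on $[0,1]$. In the first case the invariant space $V_\phi\cap V_\psi$ contains a function that is not a polynomial. By Lemma \ref{inv.lem} it equals both $V_\phi$ and $V_\psi$, and so $b=a$. In the second case the same argument applies with $\bar\phi$ in place of $\phi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{local.cor}]
By Theorem \ref{local.thm} and Lemma \ref{inv.lem}, two inequivalent functions with the same modulus on $I_j$ agree there with elements of $\cP_{r-1}$. For $r\le2$ no such pair exists, as one of $u,v$ in \eqref{flip.eq} is constant. For $r\ge3$, take $x^2+1$ and $(x+i)^2$. This proves i). Part ii) is Theorem \ref{local.thm} with $\psi=\phi$.
\end{proof}

Thus the local hypothesis of \cite[Theorem 2.1]{CW} fails whenever $r\ge3$. Nevertheless, the propagation between neighbouring intervals used in \cite{CCSW,CW} still gives a complete answer when $r<L$.

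\begin{theorem}\label{global.thm}
Let $\phi$ be a real scaling function that is not a multiple of a B-spline, and let $f=\sum_kc_k\phi(\cdot-k)$ be nonzero.
\begin{itemize}
\item[i)] If $f$ is not a polynomial on $\R$, then it is conjugate phase retrievable if and only if
\begin{equation}\label{gap.cond}
\begin{gathered}
\text{for no $z\in\T$ does the sequence $(\Re(zc_k))_{k\in\Z}$ have}\\
\text{$L-1$ consecutive zeros between two nonzero terms.}
\end{gathered}
\end{equation}
\item[ii)] If $f$ is a polynomial, then it is conjugate phase retrievable if and only if it has at most one nonreal zero, counted with multiplicity.
\end{itemize}
\end{theorem}

The necessity of \eqref{gap.cond} is known \cite{CCS,CCSW}, and we include its short proof.

\begin{proof}
By Lemma \ref{inv.lem}, $r\le L-1$, and $f|_{I_j}$ determines $c_{j-L+1},\ldots,c_j$. The $r$-th difference of $p\in\cP_{r-1}$ vanishes, hence so does that of its coefficient sequence. Therefore
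\begin{equation}\label{poly.eq}
p\in\cP_{r-1}\text{ is zero if $L-1$ consecutive terms of its coefficient sequence vanish.}
\end{equation}
In Steps 1 and 2, let $g=\sum_kd_k\phi(\cdot-k)$ satisfy $|g|=|f|$ on $\R$.

\smallskip
{\bf Step 1:} {\it Either $g\sim f$ on each $I_j$, or $f$ and $g$ are polynomials on $\R$.}

Suppose that $g\not\sim f$ on $I_j$. By Theorem \ref{local.thm}, $f$ and $g$ agree there with inequivalent $p,q\in\cP_{r-1}$. If $g=Uf$ on $I_{j+1}$ for an orthogonal map $U$ of $\C=\R^2$, then the coefficients of $q-Up$ with indices $j-L+2,\ldots,j$ vanish. This gives $q=Up$ by \eqref{poly.eq}, a contradiction. So $g\not\sim f$ on $I_{j+1}$, and both are polynomials there. By \eqref{poly.eq} these polynomials are again $p$ and $q$. The same argument applies to $I_{j-1}$, and induction gives $f=p$ and $g=q$ on $\R$.

\smallskip
{\bf Step 2:} {\it If \eqref{gap.cond} holds and $g\sim f$ on each $I_j$, then $g\sim f$ on $\R$.}

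It suffices to prove that the Gram matrices agree, that is, $\Re(d_k\bar d_l)=\Re(c_k\bar c_l)$ for all $k\le l$. This holds for $l-k<L$, and we use induction on $l-k$. For $l-k\ge L$, let $E$ be the real span of $c_{l-L+1},\ldots,c_{l-1}$. If neither $c_k$ nor $c_l$ were in $E$, some functional $\Re(z\,\cdot)$ would vanish on $E$ but at neither of them, contrary to \eqref{gap.cond}.

Suppose that $c_k=\sum_nt_nc_n$, with $t_n\in\R$ and $l-L<n<l$. The induction hypothesis gives $|d_k-\sum_nt_nd_n|=|c_k-\sum_nt_nc_n|=0$. Hence
\[
\Re(d_k\bar d_l)=\sum_nt_n\Re(d_n\bar d_l)=\sum_nt_n\Re(c_n\bar c_l)=\Re(c_k\bar c_l).
\]
The case $c_l\in E$ is the same with $k$ and $l$ exchanged.

\smallskip
{\bf Step 3:} {\it Conclusion.}

Steps 1 and 2 prove the sufficiency in i). Conversely, suppose that $\Re(zc_n)=0$ for $j-L+2\le n\le j$, while $\Re(zc_k)\Re(zc_l)\ne0$ for some $k<j<l$. Set $d_n=zc_n$ for $n\le j$ and $d_n=-\overline{zc_n}$ for $n\ge j-L+2$. The two definitions agree on the overlap, and the resulting $g$ satisfies $g\sim f$ on every unit interval $I_n$. But
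\[
\Re(c_k\bar c_l)-\Re(d_k\bar d_l)=2\Re(zc_k)\Re(zc_l)\ne0,
\]
so $g\not\sim f$ on $\R$.

A polynomial $f$ satisfies \eqref{gap.cond}, by \eqref{poly.eq} applied to $\Re(zf)$. By Steps 1 and 2, only polynomials $g$ need be considered, and all those with $|g|=|f|$ lie in $\cP_{r-1}$. If the distinct nonreal conjugate pairs carry $n_1,n_2,\ldots$ zeros of $f$, there are $\prod_k(n_k+1)$ such $g$ up to unimodular constants. They are just $f$ and $\bar f$ when $\sum_kn_k\le1$, and otherwise there are at least three. This proves ii).
\end{proof}

\section{Conjugate phaseless (Hermite) sampling in a refinable shift-invariant space}\label{sampling.sec}

In this section $\phi$ is a real scaling function of accuracy $r$. A statement about almost every set of $n$ points in $(0,1)$ refers to Lebesgue measure on $(0,1)^n$.

\subsection{The spanning property and conjugate phaseless sampling}

Let $\mathbb H_L$ be the space of real symmetric $L\times L$ matrices. As in \cite{CJS,CW}, let $W_\phi\subset\mathbb H_L$ be the span of $\Phi(x)\Phi(x)^T$, $x\in(0,1)$. For $\phi\in C^1$, define $W_{\phi'}$ in the same way from $\Phi'$. Theorem 3.1 of \cite{CW} assumes that $W_\phi=\mathbb H_L$ and uses $L(L+1)/2$ samples per unit interval. Theorem 3.5 there assumes that $W_\phi$ and $W_{\phi'}$ together span $\mathbb H_L$.

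\begin{theorem}\label{span.thm}
Let $\phi$ be a real scaling function of accuracy $r$.
\begin{itemize}
\item[i)] $W_\phi$ has codimension $(r-1)(r-2)/2$ in $\mathbb H_L$. In particular, $W_\phi=\mathbb H_L$ if and only if $r\le2$.
\item[ii)] If $\phi\in C^1$, then $W_\phi+W_{\phi'}=\mathbb H_L$ if and only if $r\le4$.
\item[iii)] Let $L\ge3$. For almost every set $\Gamma\subset(0,1)$ of $4L-6$ points, any $f,g\in\cS(\phi)$ with $|f|=|g|$ on $\Gamma+j$ satisfy $|f|=|g|$ on $I_j$. Hence every conjugate phase retrievable function is determined, up to $\sim$, by its modulus on $\Gamma+\Z$.
\end{itemize}
\end{theorem}

By i) and Corollary \ref{local.cor}, the spanning property of a scaling function is equivalent to local conjugate phase retrieval for every support length. For general generators this equivalence is noted in \cite{CW} when $L=3$.

For iii) we need a dimension count of the kind used for generic frames in \cite{BCE,EL}, where the number $4L-6$ is due to \cite{EL}.

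\begin{lemma}\label{generic.lem}
Let $L\ge3$, $n=4L-6$, and let $\Psi_1,\ldots,\Psi_n:[0,1]\to\R^L$ have their entries in an admissible space. For almost every $(\gamma_1,\ldots,\gamma_n)$ the following holds. If $c,d\in\C^L$ and $|c^T\Psi_k(\gamma_k)|=|d^T\Psi_k(\gamma_k)|$ for all $k$, then $|c^T\Psi_k|=|d^T\Psi_k|$ on $[0,1]$ for at least one $k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{span.thm}]
For $X\in\mathbb H_L$ put $K(x,t)=\Phi(x)^TX\Phi(t)$. Then $X\perp W_\phi$ in the trace inner product if and only if $K(x,x)\equiv0$. Extend $1,x,\ldots,x^{r-1}$ to a basis of $V_\phi$ by real functions $f_1,\ldots,f_m$. The matrices $X$ correspond bijectively to the kernels
\[
K(x,t)=K_0(x,t)+\sum_k\big(p_k(x)f_k(t)+f_k(x)p_k(t)\big)+\sum_{k,l}b_{kl}f_k(x)f_l(t),
\]
where $K_0$ is a real symmetric polynomial of degree at most $r-1$ in each variable, the $p_k\in\cP_{r-1}$ are real, and $(b_{kl})\in\mathbb H_m$. By Theorem \ref{alg.thm}, $K(x,x)\equiv0$ if and only if all $p_k$ and $b_{kl}$ vanish and $K_0(x,x)\equiv0$. By symmetry, this means that $K=(x-t)^2K_1$, with $K_1$ a symmetric polynomial of degree at most $r-3$ in each variable. Counting these polynomials proves i).

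For such a kernel, $\Phi'(x)^TX\Phi'(x)=-2K_1(x,x)$. So $X\perp W_\phi+W_{\phi'}$ if and only if $K=(x-t)^4K_2$, with $K_2$ symmetric of degree at most $r-5$ in each variable. This proves ii). Part iii) is Lemma \ref{generic.lem} with all $\Psi_k=\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{generic.lem}]
The matrix $X=\Re(cc^*-dd^*)\in\mathbb H_L$ has rank at most four, and $|c^T\Psi_k|^2-|d^T\Psi_k|^2=\Psi_k^TX\Psi_k$. Let $Y_0$ be the set of $X\in\mathbb H_L$ of rank at most four for which none of the functions $\Psi_k^TX\Psi_k$ vanishes identically. Put
\[
Y_k=\{X\in Y_{k-1}:\ \Psi_k(\gamma_k)^TX\Psi_k(\gamma_k)=0\},\qquad1\le k\le n.
\]
We must show that $Y_n$ is empty for almost every choice of points.

Let $Z_k$ be the complex Zariski closure of $Y_k$. The symmetric matrices of rank at most four form a variety of dimension $4L-6$, so $\dim Z_0\le n$. Given $\gamma_1,\ldots,\gamma_{k-1}$, pick a point of $Y_{k-1}$ in each irreducible component of $Z_{k-1}$. By Theorem \ref{alg.thm}, for almost every $\gamma_k$ the $k$-th equation fails at all of these finitely many points. Then $Z_k$ is empty or has smaller dimension than $Z_{k-1}$. After $n$ steps $Y_n$ is finite. It is closed under positive scalars and omits $0$, so it is empty.

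Finally, $Y_0$ is locally closed. The set of tuples with $Y_n\ne\emptyset$ is therefore a projection of a $\sigma$-compact set, and hence measurable. By Fubini's theorem it is null.
\end{proof}

\subsection{Conjugate phaseless Hermite sampling}

For $r\ge3$, samples of $|f|$ cannot give local recovery of all functions. The number of derivative samples required depends on the accuracy and not on the support length.

\begin{theorem}\label{hermite.thm}
Let $\phi\in C^1$ be a real scaling function of accuracy $r\ge3$.
\begin{itemize}
\item[i)] For almost every pair of sets $\Gamma,\Gamma'\subset(0,1)$ with $\#\Gamma=4L-2r-1$ and $\#\Gamma'=2r-5$, every $f\in\cS(\phi)$ is determined on $I_j$, up to $\sim$, by $|f|$ on $\Gamma+j$ and $|f'|$ on $\Gamma'+j$.
\item[ii)] For every $\Gamma'\subset(0,1)$ with $\#\Gamma'\le2r-6$, there are $f,g\in\cS(\phi)$ with $|f|=|g|$ on $\R$ and $|f'|=|g'|$ on $\Gamma'$, but $f\not\sim g$ on $(0,1)$.
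\end{itemize}
\end{theorem}

For $\phi=B_L$, part i) is proved in \cite[Section 4]{CW}, for all choices of distinct points. Part ii) shows that the number $2L-5$ found there is optimal for local recovery.

The proof uses the following lemma. Its first part is a form of results in \cite{Mc} and \cite[Lemma 4.2]{CW}. The second part needs a real Wronskian with prescribed real zeros. Much more is known about these \cite{EG}, and we construct one by the electrostatic method of Stieltjes.

\begin{lemma}\label{poly.lem}
Let $r\ge3$. If $p,q\in\cP_{r-1}$ satisfy $|p|=|q|$ on $\R$ and $p\not\sim q$, then $|p'|=|q'|$ at no more than $2r-6$ real points. Conversely, for any $2r-6$ distinct real points, there is such a pair with $|p'|=|q'|$ at those points.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{hermite.thm}]
Part ii) follows from Lemma \ref{poly.lem}, since $\cP_{r-1}\subset\cS(\phi)$. For i), take $j=0$ and let $V'=\{u':u\in V_\phi\}$. As $T_\epsilon(u')=2(T_\epsilon u)'$, we have $T_\epsilon V'=V'$. Moreover, differentiation is a bijection between $V_\phi$ and $V'$ modulo $\cP$ that matches their invariant subspaces. Thus $V'$ is admissible.

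Choose distinct points for which Lemma \ref{generic.lem} holds, with $4L-2r-1$ copies of $\Phi$ and $2r-5$ copies of $\Phi'$. We may also require that no nonzero element of $V_\phi$ vanish on $\Gamma$. Indeed, $\#\Gamma\ge L$, and by Theorem \ref{alg.thm} almost every new point lowers the dimension of the subspace vanishing at the earlier points, until that dimension is zero.

Let $f,g\in V_\phi$ have the same samples. Then $|f|=|g|$ or $|f'|=|g'|$ on $[0,1]$. We claim that the second alternative implies the first. Lemma \ref{factor.lem}, applied to $V'$, leaves two cases.

\smallskip
{\bf Case 1:} $f'\sim g'$. After replacing $f$ by an equivalent function, $g=f+\lambda$ with $\lambda\in\C$. Then $|g|^2-|f|^2=2\Re(\bar\lambda f)+|\lambda|^2$ belongs to $V_\phi$ and vanishes on $\Gamma$, so it is zero.

\smallskip
{\bf Case 2:} $f'$ and $g'$ are polynomials. Then $f,g\in\cP_{r-1}$. The polynomial $|f|^2-|g|^2\in\cP_{2r-2}$ vanishes at $4L-2r-1\ge2r-1$ points, so it is zero.

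\smallskip
Hence $|f|=|g|$ on $[0,1]$. If $f\not\sim g$, then $f,g\in\cP_{r-1}$ by Lemma \ref{factor.lem}. This contradicts Lemma \ref{poly.lem}, because $\#\Gamma'=2r-5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poly.lem}]
For $u\in\cP$ put $\Wr(u)=\Im(u'\bar u)$. This polynomial has degree at most $2\deg u-2$, and for $u\ne0$ it vanishes identically only if $u/\bar u$ is constant. For $p,q$ as in \eqref{flip.eq}, expanding the squares gives
\begin{equation}\label{wr.eq}
|p'|^2-|q'|^2=4\Wr(u)\Wr(v).
\end{equation}
If $p\not\sim q$, both factors are nonzero, and their product has degree at most $2(r-1)-4$. This proves the first assertion.

Now let $n=r-3$, $t_1<\cdots<t_{2n}$ and $Q(x)=\prod_k(x-t_k)$. On the box $\prod_{k=1}^n(t_{2k-1},t_{2k})$, the function
\[
\prod_{k<l}(s_k-s_l)^2\Big/\prod_k|Q(s_k)|
\]
tends to infinity at the boundary. At a minimum point,
\[
\frac{Q'(s_k)}{Q(s_k)}=\sum_{l\ne k}\frac2{s_k-s_l},\qquad1\le k\le n.
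\]
With $\sigma(x)=\prod_k(x-s_k)$, these equations say that all residues of $Q/\sigma^2$ vanish. (For $n=0$ take $Q=\sigma=1$.) Hence $Q/\sigma^2=(\rho/\sigma)'$ for a real polynomial $\rho$ of degree $n+1$. Put $u=\sigma+i\rho$ and $v=x-i$, so that $\Wr(u)=Q$ and $\Wr(v)=1$. Then $p=uv$ and $q=u\bar v$ have degree $r-1$, and $|p'|^2-|q'|^2=4Q$ by \eqref{wr.eq}. Since $Q\ne0$, they are inequivalent.
\end{proof}

\begin{example}
The Daubechies scaling function of order $N\ge2$ has $L=2N-1$ and $r=N$, and it is $C^1$ for $N\ge3$ \cite{D}. It has the spanning property only for $N=2$. For every $N$, a square integrable function in $\cS(\phi)$ is conjugate phase retrievable exactly when \eqref{gap.cond} holds, and it is then determined by $8N-10$ generic samples of $|f|$ per unit interval. For $N\ge3$, every function is determined on $I_j$ by $6N-5$ generic samples of $|f|$ and $2N-5$ of $|f'|$. For $N=3$, exactly one derivative sample is needed.
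\end{example}

\section{Algebraic independence in a refinable shift-invariant space}\label{alg.sec}

It remains to prove Lemma \ref{inv.lem} and Theorem \ref{alg.thm}. Both proofs use the following observation.

\begin{proposition}\label{zoom.prop}
Every nonzero finite-dimensional invariant subspace of $C[0,1]$ contains the constant functions.
\end{proposition}

\begin{proof}
Take $u$ in the subspace and $x_0$ with $u(x_0)\ne0$. The subspace is closed and contains $u((\cdot+k)/2^n)$ for $0\le k<2^n$. If $n\to\infty$ and $k/2^n\to x_0$, these functions converge uniformly to the constant $u(x_0)$.
\end{proof}

\subsection{Invariant subspaces of $V_\phi$}

We compare two companion matrices, a device familiar from hypergeometric groups \cite{BH}.

\begin{proof}[Proof of Lemma \ref{inv.lem}]
Put $a(\zeta)=\sum_ka_k\zeta^k$, with $a_k=0$ for $k\notin[0,L]$. For a sequence $c$, write
\[
f_c=\sum_kc_k\phi(\cdot-k),\qquad(Sc)_n=\sum_ka_{n-2k}c_k,\qquad w_j(c)=(c_j,\ldots,c_{j-L+1})^T.
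\]
Then $f_c(x+j)=w_j(c)^T\Phi(x)$ on $[0,1]$, and $f_{Sc}=f_c(\cdot/2)$ by \eqref{ref.eq}. With $A_\epsilon=(a_{2l-k+\epsilon})_{0\le k,l<L}$, we obtain
\begin{equation}\label{window.eq}
w_{2j+\epsilon}(Sc)=A_\epsilon w_j(c),\qquad T_\epsilon(u^T\Phi)=(A_\epsilon u)^T\Phi\quad(u\in\C^L).
\end{equation}

\smallskip
{\bf Step 1:} {\it The matrices $A_0$ and $A_1$ are invertible.}

If $a(\zeta_0)=a(-\zeta_0)=0$, then $\zeta_0\ne0$ and $c_k=\zeta_0^{-2k}$ satisfies $Sc=0$. This gives $f_c=0$, contrary to linear independence. So $a(\zeta)$ and $a(-\zeta)$ are coprime. Suppose that $u^TA_\epsilon=0$, and put $u(\zeta)=\sum_{k<L}u_k\zeta^k$. All coefficients of $u(\zeta)a(\zeta)$ with index congruent to $\epsilon$ modulo $2$ vanish, so $u(\zeta)a(\zeta)=\pm u(-\zeta)a(-\zeta)$. Thus $a(-\zeta)$, which has degree $L$, divides $u(\zeta)$. Hence $u=0$.

\smallskip
{\bf Step 2:} {\it The matrices}
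\[
C=A_1A_0^{-1},\qquad\tilde C=A_0A_1(A_1A_0)^{-1}=A_0CA_0^{-1}C^{-1}
\]
{\it agree on every proper subspace $U\subset\C^L$ that is invariant under $A_0$ and $A_1$.}

By \eqref{window.eq}, $Cw_0(Sc)=w_1(Sc)$ and $\tilde Cw_1(S^2c)=w_2(S^2c)$. By Step 1, each of $w_0(Sc)$ and $w_1(S^2c)$ ranges over all of $\C^L$. Since consecutive windows overlap,
\begin{equation}\label{comp.eq}
(Cv)_k=(\tilde Cv)_k=v_{k-1},\qquad1\le k<L,\quad v\in\C^L.
\end{equation}
So the range of $\tilde C-C$ lies in the line spanned by $e=(1,0,\ldots,0)^T$, and the vectors $e,Ce,\ldots,C^{L-1}e$ form a basis. The space $U$ is invariant under $A_0^{-1}$ and $A_1^{-1}$, hence under $C$ and $\tilde C$. Being proper, it cannot contain $e$. Therefore $(\tilde C-C)U=0$.

\smallskip
{\bf Step 3:} {\it If $U\subset\C^L$ is invariant under $A_0,A_1$, has dimension $n$, and $\tilde C=C$ on $U$, then}
\begin{equation}\label{step3.eq}
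\{u^T\Phi:u\in U\}=\cP_{n-1}\qquad\text{\it and}\qquad n\le r.
\end{equation}

On $U$ we have $A_0C=C^2A_0$. For $u\in U$ define the sequence $c(u)$ by $c(u)_j=(C^ju)_0$, $j\in\Z$. By \eqref{comp.eq}, $w_j(c(u))=C^ju$. Moreover,
\[
w_{2j+\epsilon}(Sc(u))=C^\epsilon A_0C^ju=C^{2j+\epsilon}A_0u.
\]
Thus $f_{c(u)}(\cdot+1)=f_{c(Cu)}$ and $f_{c(u)}(\cdot/2)=f_{c(A_0u)}$. The $n$-dimensional space $\mathcal F=\{f_{c(u)}:u\in U\}\subset\cS(\phi)$ is therefore mapped onto itself by the unit translation and by dyadic dilation. It is then invariant under dyadic translations and, by continuity, under all translations.

Mollification shows that the smooth functions are dense in $\mathcal F$, so they fill $\mathcal F$, and differentiation $D$ acts on it. The dilation makes $D$ similar to $D/2$. Hence $D$ is nilpotent, $D^n=0$, and $\mathcal F=\cP_{n-1}$. This proves \eqref{step3.eq}.

\smallskip
{\bf Step 4:} {\it Conclusion.}

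The kernel of $u\mapsto u^T\Phi$ is invariant by \eqref{window.eq}, and proper because $\phi\ne0$. By \eqref{step3.eq} its dimension is zero. Together with Step 1 this proves i), and $A_\epsilon$ is the matrix of $T_\epsilon$ on $V_\phi$.

By Steps 2 and 3, every proper invariant subspace of $V_\phi$ lies in $\cP_{r-1}$. This gives $V_\phi\cap\cP=\cP_{r-1}$ unless $V_\phi\subset\cP$. In that case $C$ and $\tilde C$ both represent $p\mapsto p(\cdot+1)$, and Step 3 with $U=\C^L$ gives $V_\phi=\cP_{L-1}$ and $r=L$. Proposition \ref{zoom.prop} gives $r\ge1$, which completes ii).

Since $a(\zeta)a(-\zeta)$ is even, $\sum_{k=0}^L(-1)^ka_k(Sc)_{1-k}=0$ for every $c$. So the first row of the companion matrix $C$ is $((-1)^{k+1}a_k/a_0)_{1\le k\le L}$, and
\[
\det\big(I-\zeta\,T_1T_0^{-1}|_{V_\phi}\big)=a(-\zeta)/a_0.
\]
As $a(1)=2$, the space $V_\phi$ determines $a$. If $r=L$, then $T_1T_0^{-1}$ is a translation on $\cP_{L-1}$, hence unipotent. Then $a(\zeta)=2^{1-L}(1+\zeta)^L$, the mask of $B_L$. This proves iii).
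\end{proof}

\subsection{Algebraic independence modulo polynomials}

We recall two standard facts on a complex linear algebraic group $G$, not necessarily connected, see \cite{Mi}.
\begin{itemize}
\item[(A)] The unipotent radical $R$ of $G$ is a closed normal subgroup. A finite-dimensional rational representation of $G$ is completely reducible if and only if $R$ acts trivially on it.
\item[(B)] The image of $G$ under a homomorphism of algebraic groups is closed.
\end{itemize}
Here and below, closed means Zariski closed. Note also that a closed additive subgroup of a finite-dimensional complex vector space is a linear subspace, because $\Z$ is Zariski dense in $\C$.

\begin{proof}[Proof of Theorem \ref{alg.thm}]
By adding functions we may assume that $f_1,\ldots,f_m$ is a basis of $V$ modulo $\cP$. The last assertion of the theorem then follows from the first. Put ${\bf f}=(f_1,\ldots,f_m)^T$. We have
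\[
T_\epsilon{\bf f}=M_\epsilon{\bf f}+p_\epsilon,\qquad\epsilon=0,1,
\]
with invertible matrices $M_\epsilon$ and $p_\epsilon\in\cP_d^m$, for some $d\ge1$. The matrices $M_\epsilon^T$ represent $T_\epsilon$ on $V$ modulo $\cP$. Transposition preserves complete reducibility, so $\C^m$ is completely reducible under $M_0,M_1$.

The transformations of $\C\times\C^m$ of the form
\begin{equation}\label{group.eq}
(x,y)\longmapsto(\alpha x+\beta,\ My+p(x)),\qquad\alpha\ne0,\quad M\in GL_m(\C),\quad p\in\cP_d^m,
\end{equation}
make up a linear algebraic group. Let $G$ be the closure of the subgroup generated by
\[
\omega_\epsilon(x,y)=\Big(\frac{x+\epsilon}2,\ M_\epsilon y+p_\epsilon(x)\Big),\qquad\epsilon=0,1,
\]
and let $R$ be its unipotent radical. In a finite-dimensional rational representation, a subspace invariant under $\omega_0$ and $\omega_1$ is invariant under $G$. Hence the representations of $G$ given by $\alpha$ and by $M$ in \eqref{group.eq} are completely reducible. By (A), every element of $R$ has the form
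\begin{equation}\label{radical.eq}
(x,y)\longmapsto(x+\beta,\ y+p(x)).
\end{equation}

Give $x$ weight $1$ and each $y_k$ weight $d$, and let $\mathcal A_n\subset\C[x,y]$ be the space of polynomials of weighted degree at most $n$. Composition defines a finite-dimensional rational representation of $G$ on $\mathcal A_n$. The map $\pi F(x):=F(x,{\bf f}(x))$ from $\C[x,y]$ to $C[0,1]$ satisfies
\begin{equation}\label{inter.eq}
\pi(F\circ\omega_\epsilon)=T_\epsilon\pi F.
\end{equation}
So each $\mathcal A_n\cap\ker\pi$, and therefore $\ker\pi$, is invariant under $G$.

\smallskip
{\bf Step 1:} {\it If $F$ is fixed by $R$, then $\pi F$ is constant.}

The space $\mathcal A_n^R$ of $R$-fixed elements of $\mathcal A_n$ is $G$-invariant, because $R$ is normal. It is completely reducible by (A). Let $\mathcal B$ be a $G$-invariant complement in it of the $G$-invariant subspace $\{F\in\mathcal A_n^R:\pi F\text{ is constant}\}$. By \eqref{inter.eq}, $\pi\mathcal B$ is an invariant subspace of $C[0,1]$, and it does not contain $1$. Proposition \ref{zoom.prop} gives $\pi\mathcal B=0$, and hence $\mathcal B=0$.

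\smallskip
{\bf Step 2:} {\it Let $\mathcal U$ be the set of $p\in\cP_d^m$ for which $h_p(x,y):=(x,y+p(x))$ belongs to $R$. Then}
\begin{equation}\label{fibre.eq}
\{p(x_0):p\in\mathcal U\}=\C^m\qquad\text{\it for every }x_0\in\C.
\end{equation}

The set $\mathcal U$ is a closed additive subgroup, hence a linear subspace. By Step 1 the polynomial $x$ is not fixed by $R$. So $R$ contains an element $h(x,y)=(x+\beta_*,y+p_*(x))$ with $\beta_*\ne0$. Since $h^{-1}\circ h_p\circ h=h_{p(\cdot+\beta_*)}$, the space $\mathcal U$ is invariant under translation by $\beta_*$.

Suppose that $c\in\C^m$ satisfies $c^Tp(x_0)=0$ for all $p\in\mathcal U$. Each polynomial $c^Tp$ then vanishes at $x_0,x_0+\beta_*,x_0+2\beta_*,\ldots$, so it is zero. Choose $q\in\cP$ with $q(x+\beta_*)-q(x)=c^Tp_*(x)$. The polynomial
\[
F(x,y)=c^Ty-q(x)
\]
is fixed by $h$ and by every $h_p$, $p\in\mathcal U$. Its stabilizer in $R$ is thus a closed subgroup containing the kernel of the homomorphism $\beta:R\to\C$ given by \eqref{radical.eq}. By (B), the image of this stabilizer is a closed subgroup of $\C$. It contains $\beta_*\ne0$, so it is all of $\C$. Hence the stabilizer is $R$.

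By Step 1, $c^T{\bf f}-q$ is constant. Linear independence modulo $\cP$ forces $c=0$, and \eqref{fibre.eq} follows.

\smallskip
{\bf Step 3:} {\it The map $\pi$ is injective.}

If $\pi F=0$, then $\pi(F\circ h_p)=0$ for all $p\in\mathcal U$. That is, $F(x_0,{\bf f}(x_0)+p(x_0))=0$ for all $x_0\in[0,1]$ and $p\in\mathcal U$. By \eqref{fibre.eq}, $F$ vanishes on $[0,1]\times\C^m$, so $F=0$.

\smallskip
{\bf Step 4:} {\it Every nonzero function in $\mathcal E=\pi\mathcal A_n$ is nonzero almost everywhere.}

By \eqref{inter.eq}, each $T_\epsilon$ maps the finite-dimensional space $\mathcal E$ onto itself, hence injectively. The functions of supremum norm one in $\mathcal E$ are equicontinuous. So there is an integer $s\ge1$ such that every nonzero $u\in\mathcal E$ has no zero on at least one of the intervals $[k2^{-s},(k+1)2^{-s}]$, $0\le k<2^s$. Each rescaled function $u((\cdot+k)/2^s)$ is again a nonzero element of $\mathcal E$. By induction, for every $l$ the zero set of $u$ is covered by $(2^s-1)^l$ intervals of length $2^{-sl}$. It therefore has measure zero. Together with Step 3, this completes the proof.
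\end{proof}

\end{document}
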